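\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tol}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\pn}{\stackrel{\P}{\longrightarrow}}

\begin{document}

\begin{center}
{\large\bf On the bootstrap goodness-of-fit test for inhomogeneous\\
Poisson processes: a short proof}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
Kling and Vetter justified a bootstrap goodness-of-fit test for inhomogeneous
Poisson processes by a limit theorem for the empirical Laplace transform of the
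estimated interevent times. We give a short and self-contained proof of this
theorem. The statistic splits into a scalar term and a term which does not react
to small perturbations of the intensity. This insensitivity removes the estimated
parameter, and after a change of measure it also shows that the two terms are
asymptotically independent. The only central limit theorem used is the one for
i.i.d.\ summands.
\end{quotation}

\section{Introduction}

A point process becomes a standard Poisson process when time is measured by its
cumulative intensity. Since Ogata (1988), parametric models have therefore been
checked by transforming the event times with the fitted intensity and comparing
the resulting gaps with the standard exponential distribution. As for i.i.d.\
data (Durbin, 1973), fitting the parameter changes the null distribution of such
a comparison. Kling and Vetter (2024) account for this by a parametric bootstrap.
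In the infill setting of Chen and Hall (2013) they show that, for inhomogeneous
Poisson processes, their test statistic converges weakly to the same continuous
distribution along every sequence of parameters $\theta_n\to\theta_0$. This is
their main theorem, and the validity of the bootstrap follows from it.

The hard part of their proof is the joint convergence of the score, an integral
in continuous time, and of the empirical Laplace transform, a sum over events.
They approximate both by martingales for a common filtration using big and small
blocks, bound fourth moments, evaluate the cross covariance from the conditional
densities of the event times, and apply a martingale central limit theorem.
Separate arguments treat the bias caused by estimation and tightness in the
underlying Hilbert space. We know of no other proof. The later tests of Baars et
al.\ (2025) and Can et al.\ (2026) are built on the compensated counting process
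instead of the transformed gaps, so this joint convergence is not needed there.

Our proof uses no blocks and computes no cross covariance. We subtract from
$e^{-ux}$ its best affine approximation in $x$ under the exponential law. Summed
over the gaps, the affine part telescopes and leaves, essentially, the observed
minus the fitted number of events. The normalised sum of the remainders is
asymptotically unchanged when the intensity is perturbed by an amount of the
order of the estimation error (Lemma~\ref{lem2}). We use this fact twice. Applied
to the fitted intensity, it reduces the sum to one of i.i.d.\ variables. Applied
to an exponentially tilted intensity, it shows that the sum is asymptotically
independent of every smooth linear statistic of the process (Lemma~\ref{lem3}),
which gives the joint convergence.

Both devices have classical sources. Protecting a statistic against an estimated
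parameter by removing its projection on a score is due to Neyman (1959); see also
Pierce (1982) and Randles (1982). The Gaussian limit of the remainders is the one
found by Henze (1993) in testing i.i.d.\ data for exponentiality. Deducing
independence from insensitivity to tilting is an asymptotic form of the theorem
of Basu (1955), and it is also the mechanism behind the convolution theorem of
H\'ajek (1970). What we add is the observation that here a single projection
protects against all smooth perturbations of the intensity, so that one estimate
serves both purposes.

Section~\ref{sec:setting} defines the test. Section~\ref{sec:results} states the
results and discusses two regularity assumptions which the original proof uses
but the original statement omits. The proofs are in Section~\ref{sec:proofs}.

\section{Setting}\label{sec:setting}

Let $\Theta\subset\R^d$ and $\mu:[0,1]\times\Theta\to(0,\infty)$. At stage $n$ we
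observe a Poisson process $N_n$ on $[0,1]$ with intensity
$\lambda_n=a_n\mu(\cdot,\theta_n)$, where $a_n>0$ is known and $\theta_n\in\Theta$
is not. We write $N=N_n(1)$ for the number of events and $t_1<\dots<t_N$ for their
times, with $t_0=0$. The maximum likelihood estimator $\hat\theta_n$ is a
measurable maximiser over $\Theta$ of
\[
 \ell_n(\theta)=\int_0^1\log\mu(t,\theta)\,dN_n(t)-a_n\int_0^1\mu(t,\theta)\,dt,
\]
and $\hat\lambda_n=a_n\mu(\cdot,\hat\theta_n)$ is the fitted intensity. With
$L(u)=(1+u)^{-1}$ put
\[
 G_n(u)=\frac1N\sum_{i=1}^N
 \exp\Big(-u\int_{t_{i-1}}^{t_i}\hat\lambda_n(t)\,dt\Big)-L(u),\qquad u\ge0,
\]
and $G_n=0$ if $N=0$. The test statistic is $\sqrt{a_n}\|G_n\|$, where
$\|h\|^2=\int_0^\infty h^2(u)\beta(u)\,du$ for a weight function $\beta$. We regard
$G_n$ as an element of the separable Hilbert space
$\cH=L^2([0,\infty),\beta(u)\,du)$.

To obtain critical values one draws, given the data, $B$ independent Poisson
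processes with intensity $\hat\lambda_n$ and computes the statistic from each of
them, estimating the parameter anew every time. We denote the empirical
distribution function of these $B$ values by $F_n^B$ and its generalised inverse
by $(F_n^B)^{-1}$.

\section{Results}\label{sec:results}

The first condition is Condition~1 of Kling and Vetter (2024), except that the
interior of $\Theta$ need not be connected.

\begin{condition}\label{cond1}\leavevmode
\begin{itemize}
\item[(a)] $\Theta$ is compact and has $\theta_0$ as an interior point.
\item[(b)] $a_n\to\infty$ and $\theta_n\to\theta_0$.
\item[(c)] $\mu$ is twice continuously differentiable in $(t,\theta)$, bounded
together with its first two derivatives, and bounded away from zero.
\item[(d)] $\beta\ge0$ and $0<\int_0^\infty\beta(u)\,du<\infty$.
\end{itemize}
\end{condition}

The second condition concerns the estimator. Let
$U(t,\theta)=\partial_\theta\log\mu(t,\theta)$, a column vector.

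\begin{condition}\label{cond2}\leavevmode
\begin{itemize}
\item[(a)] The information matrix
$\cI=\int_0^1U(t,\theta_0)U(t,\theta_0)^T\mu(t,\theta_0)\,dt$ is non-singular.
\item[(b)] If $\mu(\cdot,\theta)=\mu(\cdot,\theta_0)$, then $\theta=\theta_0$.
\end{itemize}
\end{condition}

Although the original theorem mentions only Condition~\ref{cond1}, its proof
relies on both parts of Condition~\ref{cond2}. Part (a) is Condition~2(f) of
Kling and Vetter (2024), which they treat as automatic for Poisson processes. It
is not automatic, and the theorem is false without it; see
Remark~\ref{rem}(a). Part (b) is implied by property (i) in the proof of their
Lemma~1, according to which the limiting score
$\int_0^1U(t,\theta)\{\mu(t,\theta_0)-\mu(t,\theta)\}\,dt$ vanishes only at
$\theta_0$. Its sole purpose is to make $\hat\theta_n$ consistent.

For a scalar or vector valued function $f$ on $[0,1]$ set
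\[
 Z_n(f)=a_n^{-1/2}\Big(\int_0^1f(t)\,dN_n(t)-\int_0^1f(t)\lambda_n(t)\,dt\Big).
\]
The following expansion is of a standard kind (compare Kutoyants, 1998, and Chen
and Hall, 2013). We include its short proof.

\begin{lemma}\label{lem1}
Under Conditions \ref{cond1} and \ref{cond2},
\[
 \sqrt{a_n}(\hat\theta_n-\theta_n)=\cI^{-1}Z_n(U(\cdot,\theta_0))+o_\P(1)=O_\P(1).
\]
\end{lemma}

To describe the limit of $G_n$, let
\[
 \psi(u)=\frac{u}{(1+u)^2},\quad C=\int_0^1\mu(t,\theta_0)\,dt,\quad
 b=\int_0^1\partial_\theta\mu(t,\theta_0)\,dt,\quad \sigma^2=C-b^T\cI^{-1}b .
\]
Let $W$ be a centred Gaussian element of $\cH$ with covariance kernel
\begin{equation}\label{kernel}
 L(u+u')-L(u)L(u')-\psi(u)\psi(u')=\frac{(uu')^2}{(1+u+u')(1+u)^2(1+u')^2},
\end{equation}
and let $Z$ be a standard normal variable independent of $W$. The second
assertion below is Theorem~1 of Kling and Vetter (2024).

\begin{theorem}\label{thm1}
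Under Conditions \ref{cond1} and \ref{cond2},
\[
 \sqrt{a_n}\,G_n\tol G=C^{-1}\big(\sqrt C\,W+\sigma Z\psi\big)\qquad\text{in }\cH .
\]
Moreover, $\sqrt{a_n}\|G_n\|$ converges weakly to the law $V_{\theta_0}$ of
$\|G\|$, which does not depend on the sequence $(\theta_n)$ and has a continuous
distribution function.

Condition \ref{cond2}(b) can be dropped if $\hat\theta_n$ is instead any
estimator with $\hat\theta_n\pn\theta_0$ which solves
$\partial_\theta\ell_n(\theta)=0$ with probability tending to one.
\end{theorem}

\begin{corollary}\label{cor1}
Under Conditions \ref{cond1} and \ref{cond2}, for every $\alpha\in(0,1)$,
\[
 \lim_{n\to\infty,\,B\to\infty}
 \P\big(\sqrt{a_n}\|G_n\|\ge(F_n^B)^{-1}(1-\alpha)\big)=\alpha .
\]
\end{corollary}

\begin{remark}\label{rem}\leavevmode
\begin{itemize}
\item[(a)] The model $\mu(t,\theta)=1+\theta^2$ with $\Theta=[-1,1]$ and
$\theta_0=0$ satisfies Conditions \ref{cond1} and \ref{cond2}(b), yet
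$\sqrt{a_n}\|G_n\|$ has no weak limit along a suitable sequence $\theta_n\to0$.
This is shown in Section~\ref{sec:example}.
\item[(b)] Suppose that $c^TU(\cdot,\theta_0)\equiv1$ for some $c\in\R^d$, as is
the case when one coordinate of $\theta$ is a multiplicative constant in $\mu$.
Then $b=\cI c$ and $c^Tb=C$, so $\sigma=0$ and $\sqrt N\|G_n\|\tol\|W\|$. For such
models the limit depends on neither $\mu$ nor $\theta_0$.
\item[(c)] Like the original theorem, Theorem~\ref{thm1} concerns Poisson
processes. We make no claim about processes with a self-exciting component.
\end{itemize}
\end{remark}

\section{Proofs}\label{sec:proofs}

We write $\|f\|_{C^1}=\sup|f|+\sup|f'|$ for functions on $[0,1]$, and $K$ stands
for constants which do not depend on $n$. Besides elementary properties of weak
convergence and of Gaussian measures, we use three textbook facts.

\begin{itemize}
\item[(F1)] Let $S_k$ be the partial sums of i.i.d.\ centred elements of $\cH$
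with $\E\|S_1\|^2<\infty$. Then $m^{-1/2}S_m$ converges weakly to a centred
Gaussian element with the covariance of $S_1$ (Ledoux and Talagrand, 1991,
Chapter~10). Also, Doob's inequality for the submartingale $\|S_k\|^2$ gives
$\P(\max_{k\le m}\|S_k\|>x)\le m\,\E\|S_1\|^2/x^2$.
\item[(F2)] For continuous functions $\lambda>0$ and $v$ on $[0,1]$, the law of
the Poisson process with intensity $\lambda e^v$ has density
$\exp(\sum_iv(t_i)-\int_0^1(e^v-1)\lambda\,dt)$ with respect to the law for the
intensity $\lambda$ (Daley and Vere-Jones, 2003, Chapter~7).
\item[(F3)] If moment generating functions converge at every point of $\R$ to
that of $\mathcal N(0,\tau^2)$, $\tau\ge0$, then the corresponding laws converge
weakly to $\mathcal N(0,\tau^2)$ (Curtiss, 1942).
\end{itemize}

\subsection{Proof of Lemma \ref{lem1}}

Let $M_n(t)=a_n^{-1/2}(N_n(t)-\int_0^t\lambda_n\,ds)$, so that
$\E M_n(t)^2\le\sup\mu$. Integration by parts gives, simultaneously for all
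continuously differentiable $f$,
\begin{equation}\label{parts}
 |Z_n(f)|\le\zeta_n\|f\|_{C^1},\qquad
 \zeta_n=|M_n(1)|+\int_0^1|M_n(t)|\,dt=O_\P(1).
\end{equation}
Hence
\[
 a_n^{-1}\ell_n(\theta)=a_n^{-1/2}Z_n(\log\mu(\cdot,\theta))
 +\int_0^1\{\mu(t,\theta_n)\log\mu(t,\theta)-\mu(t,\theta)\}\,dt
\]
converges in probability, uniformly on $\Theta$, to the last integral with
$\theta_0$ in place of $\theta_n$. This limit is continuous on the compact set
$\Theta$. Its only maximiser is $\theta_0$, by Condition~\ref{cond2}(b) and because
$x\mapsto y\log x-x$ is maximal only at $x=y$. Thus $\hat\theta_n\pn\theta_0$, and
$\partial_\theta\ell_n(\hat\theta_n)=0$ with probability tending to one. The rest
of this proof and the proof of Theorem~\ref{thm1} use only these two properties
of $\hat\theta_n$, and do not use Condition~\ref{cond2}(b).

We may now assume that $\theta_n$ and $\hat\theta_n$ lie in a fixed closed ball in
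$\Theta$ centred at $\theta_0$. The equation
$\partial_\theta\ell_n(\hat\theta_n)=0$ reads
\[
 Z_n(U(\cdot,\hat\theta_n))
 =\sqrt{a_n}\int_0^1U(t,\hat\theta_n)\{\mu(t,\hat\theta_n)-\mu(t,\theta_n)\}\,dt .
\]
By Taylor's formula the right hand side is
$(\cI+o_\P(1))\sqrt{a_n}(\hat\theta_n-\theta_n)$. As $U$ and $\partial_tU$ are
uniformly continuous, $\|U(\cdot,\hat\theta_n)-U(\cdot,\theta_0)\|_{C^1}\pn0$, so
by \eqref{parts} the left hand side is $Z_n(U(\cdot,\theta_0))+o_\P(1)=O_\P(1)$.
Since $\cI$ is invertible, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm1}}

For $x\ge0$ define $\xi(x)\in\cH$ by
\[
 \xi(x)(u)=e^{-ux}-L(u)+\psi(u)(x-1).
\]
A standard exponential variable $X$ satisfies $\E e^{-uX}=L(u)$ and
$\E(Xe^{-uX})=(1+u)^{-2}$, so that $\operatorname{Cov}(e^{-uX},X)=-\psi(u)$.
Therefore $\xi(X)$ is centred with covariance kernel \eqref{kernel}, and
$\E\|\xi(X)\|^2<\infty$. For a positive continuous function $\nu$ on $[0,1]$ put
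\[
 Y_n(\nu)=a_n^{-1/2}\sum_{i=1}^N\xi\Big(\int_{t_{i-1}}^{t_i}\nu\,dt\Big).
\]
Summing the definition of $\xi$ over the fitted gaps gives, on $\{N\ge1\}$, the
exact identity
\begin{equation}\label{split}
 \sqrt{a_n}\,G_n=\frac{a_n}N\big(Y_n(\hat\lambda_n)+R_n\psi\big),\qquad
 R_n=a_n^{-1/2}\Big(N-\int_0^{t_N}\hat\lambda_n\,dt\Big).
\end{equation}
We need two lemmas on $Y_n$, which are proved in the next two subsections. In the
first one the intensity is not required to belong to the model.

\begin{lemma}\label{lem2}
Let $N_n$ be Poisson processes with deterministic, positive and continuous
intensities $\nu_n$ such that $a_n^{-1}\int_0^1\nu_n\,dt\to C$.
\begin{itemize}
\item[(a)] We have $Y_n(\nu_n)\tol\sqrt C\,W$.
\item[(b)] If $v_n$ are continuously differentiable functions, possibly depending
on the data, with $\|v_n\|_{C^1}=O_\P(a_n^{-1/2})$, then
$\|Y_n(\nu_ne^{v_n})-Y_n(\nu_n)\|\pn0$.
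\end{itemize}
\end{lemma}

\begin{lemma}\label{lem3}
Let $f:[0,1]\to\R$ be continuously differentiable and
$\sigma_f^2=\int_0^1f^2(t)\mu(t,\theta_0)\,dt$. Under Condition~\ref{cond1},
$(Y_n(\lambda_n),Z_n(f))\tol(\sqrt C\,W,\sigma_fZ)$ in $\cH\times\R$.
\end{lemma}

Since $U$ and $\partial_tU$ are bounded, Lemma~\ref{lem1} shows that
$v_n=\log(\hat\lambda_n/\lambda_n)$ satisfies $\|v_n\|_{C^1}=O_\P(a_n^{-1/2})$. So
$Y_n(\hat\lambda_n)=Y_n(\lambda_n)+o_\P(1)$ by Lemma~\ref{lem2}(b). Next,
\[
 R_n=Z_n(1)-\sqrt{a_n}\int_0^1\{\mu(t,\hat\theta_n)-\mu(t,\theta_n)\}\,dt
 +\sqrt{a_n}\int_{t_N}^1\mu(t,\hat\theta_n)\,dt .
\]
The last term is $o_\P(1)$ because $\P(a_n(1-t_N)>x)\le\exp(-x\inf\mu)$. Taylor's
formula and Lemma~\ref{lem1} then yield
\[
 R_n=Z_n(1)-b^T\sqrt{a_n}(\hat\theta_n-\theta_n)+o_\P(1)=Z_n(w)+o_\P(1),
\]
where $w=1-b^T\cI^{-1}U(\cdot,\theta_0)$. Expanding the square gives
$\sigma_w^2=\sigma^2$. Finally, $N/a_n\pn C$ by Chebyshev's inequality. Hence
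\eqref{split}, Lemma~\ref{lem3} with $f=w$ and Slutsky's lemma give
$\sqrt{a_n}\,G_n\tol G$, and so $\sqrt{a_n}\|G_n\|\tol\|G\|$.

Expanding the centred Gaussian element $G$ in eigenvectors of its covariance
operator, we have $\|G\|^2=\sum_j\kappa_j\gamma_j^2$ with $\kappa_j\ge0$ and
independent standard normal $\gamma_j$. Here
$\sum_j\kappa_j\ge C^{-1}\E\|W\|^2>0$, since \eqref{kernel} is positive for
$u=u'>0$. One of the independent summands therefore has no atoms, and then
neither has $\|G\|^2$. \qed

\subsection{Proof of Lemma \ref{lem2}}

Set $\nu_n=1$ on $(1,\infty)$ and continue $N_n$ there by an independent standard
Poisson process. Then the gaps $X_i=\int_{t_{i-1}}^{t_i}\nu_n\,dt$, $i\ge1$, are
i.i.d.\ standard exponential. Moreover $N/a_n\pn C$.

(a) This is the argument of Anscombe (1952). Let $S_k=\sum_{i\le k}\xi(X_i)$ and
$m=\lfloor Ca_n\rfloor$. By (F1), $a_n^{-1/2}S_m\tol\sqrt C\,W$. For $x>0$ and
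$0<\delta<C$, the maximal inequality applied on either side of $m$ gives
\[
 \P\big(\|S_N-S_m\|>x\sqrt{a_n}\big)\le\P(|N-m|>\delta a_n)+2\delta\,\E\|S_1\|^2/x^2 .
\]
Letting $n\to\infty$ and then $\delta\to0$ shows that
$Y_n(\nu_n)=a_n^{-1/2}S_N$ has the same limit.

(b) By the mean value theorem for integrals,
$\int_{t_{i-1}}^{t_i}\nu_ne^{v_n}\,dt=X_ie^{\varepsilon_i}$ for $i\le N$, where
$\varepsilon_i=v_n(r_i)$ for some $r_i\in[t_{i-1},t_i]$. The derivative of
$\varepsilon\mapsto\xi(xe^\varepsilon)(u)$ at zero is
\[
 \eta(x)(u)=\psi(u)x-uxe^{-ux},
\]
and the choice of $\psi$ makes $\E\,\eta(X_1)=0$. Clearly
$\E\|\eta(X_1)\|^2<\infty$. With $y=uxe^\varepsilon$, the second derivative is
$(y^2-y)e^{-y}+\psi(u)xe^\varepsilon$. As $0\le\psi\le1/4$, its modulus is at most
$1+x$ for all $u\ge0$ and $|\varepsilon|\le1$. On the event
$\{\|v_n\|_{C^1}\le1\}$, whose probability tends to one, we thus have
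\[
 \Big\|\sum_{i=1}^N\big\{\xi(X_ie^{\varepsilon_i})-\xi(X_i)
 -\varepsilon_i\eta(X_i)\big\}\Big\|
 \le K\|v_n\|_{C^1}^2\Big(N+\int_0^1\nu_n\,dt\Big)=O_\P(1).
\]
Because $r_1\le\dots\le r_N$, we also have
$|\varepsilon_N|+\sum_{i<N}|\varepsilon_{i+1}-\varepsilon_i|\le\|v_n\|_{C^1}$.
Summation by parts therefore gives
\[
 \Big\|\sum_{i=1}^N\varepsilon_i\eta(X_i)\Big\|
 \le\|v_n\|_{C^1}\max_{k\le N}\Big\|\sum_{i=1}^k\eta(X_i)\Big\|=O_\P(1),
\]
the maximum being $O_\P(\sqrt{a_n})$ by (F1) and $\P(N\le2Ca_n)\to1$. Both
inequalities hold path by path, so it does not matter how $v_n$ depends on the
data. Adding them and dividing by $\sqrt{a_n}$ proves (b). \qed

\subsection{Proof of Lemma \ref{lem3}}

Write $Y_n=Y_n(\lambda_n)$, which is a fixed function of the observed path. Fix
$s\in\R$, put $v_n=sf/\sqrt{a_n}$, and let $Q_n$ be the law of the Poisson process
with intensity $\nu_n=\lambda_ne^{v_n}$. By (F2), its density with respect to the
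law of the data is $\exp(sZ_n(f)-c_n)$, with the deterministic constant
\[
 c_n=\int_0^1(e^{v_n}-1-v_n)\lambda_n\,dt\longrightarrow s^2\sigma_f^2/2 .
\]
Since $\lambda_n=\nu_ne^{-v_n}$, the two parts of Lemma~\ref{lem2} show that
$Y_n\tol\sqrt C\,W$ under $Q_n$, whatever the value of $s$. For every continuous
$\phi:\cH\to[1,2]$ it follows that
\[
 \E\big(\phi(Y_n)e^{sZ_n(f)}\big)=e^{c_n}\,\E_{Q_n}\phi(Y_n)
 \longrightarrow e^{s^2\sigma_f^2/2}\,\E\phi(\sqrt C\,W).
\]
Apply (F3) to $Z_n(f)$ under the probability measures with densities
$\phi(Y_n)/\E\phi(Y_n)$. This gives
\[
 \E\big(\phi(Y_n)\chi(Z_n(f))\big)\longrightarrow\E\phi(\sqrt C\,W)\,\E\chi(\sigma_fZ)
\]
for all bounded continuous $\chi:\R\to\R$, and by linearity the same holds for all
bounded continuous $\phi$. In particular both components of $(Y_n,Z_n(f))$
converge weakly, so the pairs are tight. The last display identifies each of
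their limit points as the product of the laws of $\sqrt C\,W$ and $\sigma_fZ$.
\qed

\subsection{Proof of Corollary \ref{cor1}}

The argument is the usual one for the parametric bootstrap; compare Beran (1997).
Let $F$ be the distribution function of $V_{\theta_0}$ and $F_{n,\theta}$ that of
$\sqrt{a_n}\|G_n\|$ when the true parameter is $\theta$. Theorem~\ref{thm1} holds
along every sequence tending to $\theta_0$, so
$\sup_{|\theta-\theta_0|\le\delta_n}|F_{n,\theta}(x)-F(x)|\to0$ for every $x$ and
every $\delta_n\to0$. With $\delta_n=|\theta_n-\theta_0|+a_n^{-1/4}$ and
Lemma~\ref{lem1} we obtain $F_{n,\hat\theta_n}(x)\pn F(x)$. Given the data,
$F_n^B(x)$ has mean $F_{n,\hat\theta_n}(x)$ and variance at most $1/B$. Hence
$F_n^B(x)\pn F(x)$ as $n,B\to\infty$.

For small $\varepsilon>0$, continuity of $F$ provides $x_\pm$ with
$F(x_\pm)=1-\alpha\pm\varepsilon$. With probability tending to one,
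$x_-<(F_n^B)^{-1}(1-\alpha)\le x_+$. All limit points of the rejection probability
thus lie between $1-F(x_+)=\alpha-\varepsilon$ and $1-F(x_-)=\alpha+\varepsilon$.
\qed

\subsection{Proof of Remark \ref{rem}(a)}\label{sec:example}

Here $C=1$, and $1+\hat\theta_n^2$ is the point of $[1,2]$ nearest to $N/a_n$. It
differs from $1+\theta_n^2$ by at most $a_n^{-1/2}|Z_n(1)|$, so
Lemma~\ref{lem2}(b) still gives $Y_n(\hat\lambda_n)=Y_n(\lambda_n)+o_\P(1)$. As
$\P(N\le2a_n)\to1$ and $1-t_N=O_\P(a_n^{-1})$,
\[
 R_n=a_n^{-1/2}\min(N-a_n,0)+o_\P(1)
 =\min\big(Z_n(1)+\sqrt{a_n}\,\theta_n^2,\,0\big)+o_\P(1).
\]
By \eqref{split} and Lemma~\ref{lem3}, the weak limit of $\sqrt{a_n}\|G_n\|$ is
$\|W+\min(Z,0)\psi\|$ for $\theta_n=0$ and $\|W\|$ for $\theta_n=a_n^{-1/8}$. The
second moments of these limits differ by $\|\psi\|^2/2>0$. A sequence which
alternates between the two choices therefore gives no weak limit. \qed

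\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}

\item Anscombe, F. J. (1952). Large-sample theory of sequential estimation.
\emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

\item Baars, J. R., S. U. Can, and R. J. A. Laeven (2025). Asymptotically
distribution-free goodness-of-fit testing for point processes. arXiv:2503.24197.

\item Basu, D. (1955). On statistics independent of a complete sufficient
statistic. \emph{Sankhy\=a} 15, 377--380.

\item Beran, R. (1997). Diagnosing bootstrap success. \emph{Ann. Inst. Statist.
Math.} 49, 1--24.

\item Can, S. U., E. V. Khmaladze, and R. J. A. Laeven (2026). Goodness-of-fit
testing for point processes in large populations. arXiv:2605.15814.

\item Chen, F. and P. Hall (2013). Inference for a nonstationary self-exciting
point process with an application in ultra-high frequency financial data
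modeling. \emph{J. Appl. Probab.} 50, 1006--1024.

\item Curtiss, J. H. (1942). A note on the theory of moment generating functions.
\emph{Ann. Math. Statist.} 13, 430--433.

\item Daley, D. J. and D. Vere-Jones (2003). \emph{An Introduction to the Theory
of Point Processes, Volume I} (2nd ed.). Springer.

\item Durbin, J. (1973). Weak convergence of the sample distribution function
when parameters are estimated. \emph{Ann. Statist.} 1, 279--290.

\item H\'ajek, J. (1970). A characterization of limiting distributions of regular
estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

\item Henze, N. (1993). A new flexible class of omnibus tests for exponentiality.
\emph{Comm. Statist. Theory Methods} 22, 115--133.

\item Kling, J. C. F. and M. Vetter (2024). On goodness-of-fit testing for
self-exciting point processes. arXiv:2407.09130. (Our numbering and comments
refer to this preprint, not to the later journal version.)

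\item Kutoyants, Yu. A. (1998). \emph{Statistical Inference for Spatial Poisson
Processes}. Springer.

\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}.
Springer.

\item Neyman, J. (1959). Optimal asymptotic tests of composite statistical
hypotheses. In U. Grenander (Ed.), \emph{Probability and Statistics},
pp.~213--234. Wiley.

\item Ogata, Y. (1988). Statistical models for earthquake occurrences and
residual analysis for point processes. \emph{J. Amer. Statist. Assoc.} 83, 9--27.

\item Pierce, D. A. (1982). The asymptotic effect of substituting estimators for
parameters in certain types of statistics. \emph{Ann. Statist.} 10, 475--478.

\item Randles, R. H. (1982). On the asymptotic normality of statistics with
estimated parameters. \emph{Ann. Statist.} 10, 462--474.

\end{list}

\end{document}
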